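# Can Autonomous Vehicles Destabilize a Lightly Loaded Traffic Network?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mehr and Horowitz showed that autonomous vehicles can increase the equilibrium delay of a network even though they raise link capacities. In their static model the loss is bounded. We keep their capacity model, let traffic evolve through first-in-first-out (FIFO) point queues, and ask whether a network that operates below capacity recovers from a temporary disturbance. With fixed routes it does, provided that all links have the same degree of capacity asymmetry or all origin–destination pairs have the same autonomy fraction. Our main result is that the guarantee fails as soon as both quantities may vary. Take any two distinct degrees of asymmetry, any two distinct autonomy fractions, and any $\rho>0$. We construct a large cyclic network that uses only these values, in which demand is at most $\rho$ times the regular capacity of each link, and in which an arbitrarily short demand surge makes delay grow linearly in time. This happens in the unique dynamic user equilibrium, while the same network with only regular vehicles returns to free flow. The price of vehicle autonomy is therefore infinite in this model. With fixed routes, the instability also occurs on an open set of parameters after long enough surges, and under Poisson arrivals with exponential headways. In particular, a FIFO queueing network can be transient while being both arbitrarily lightly loaded and arbitrarily close to Kelly type.

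## 1 Introduction

An autonomous vehicle can follow its leader more closely than a human driver can. Replacing regular vehicles by autonomous ones thus lets every road discharge at least as much traffic as before. It is natural to expect that a network with ample spare capacity has little to fear from this change.

In [MH19], Mehr and Horowitz examined this expectation for static Wardrop equilibria, using the capacity model of [LCP17]. They identified two sources of paradoxical behavior. One is variation across links in the *degree of capacity asymmetry*, the ratio of regular to autonomous capacity. The other is variation in the autonomy fraction across origin–destination (O/D) pairs. For homogeneous asymmetry and polynomial delays of degree at most four, they bounded the resulting *price of vehicle autonomy* by $2.151$. In [LCP19], a finite bound was obtained for heterogeneous asymmetry. Mehr and Horowitz closed by asking about the stability of mixed-autonomy equilibria.

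A static model presumes that traffic settles to a steady state. In this paper, we ask whether it does. We use Vickrey's point-queue model [Vic69], in which storage is unlimited and queues never block upstream junctions. For one O/D pair and one vehicle class, equilibrium queues in this model stay bounded when demand is within capacity [CCO22]; see also [OSV21].

We find that the two kinds of heterogeneity in [MH19] determine exactly when stability can be guaranteed. With fixed routes and demand below capacity, either one alone is harmless (Theorem 1). Together, however small they are, they can make delay diverge at arbitrarily low load (Theorem 2). Route choice need not help: in a suitable network, the diverging flow is the only dynamic user equilibrium (Theorem 3). With fixed routes, the effect also survives perturbed parameters and random arrivals (Theorem 4). These are worst-case statements. The networks we construct are very large and contain directed cycles.

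The closest earlier results come from queueing theory. A FIFO network is of *Kelly type* if all customers at a station have the same mean service time, as in a road network without autonomy. Such networks are stable below capacity [Kel79, Bra96]. In [Bra94a, Sei94], it was shown that other FIFO networks can be unstable. In [Bra94b], instability was obtained at arbitrarily low load, so it has long been known that faster service can destabilize a network. That construction sends a customer through each station repeatedly, with one slow visit and several quick ones. In [BGL04, And09], instability at low load was obtained with adversarially timed arrivals.

Neither device is available here. Routes are simple paths, vehicles keep their class, demand is constant after the surge, and the two headways on a link may be arbitrarily close. To our knowledge, FIFO instability has not previously been shown with load arbitrarily close to zero and service-time ratios arbitrarily close to one at the same time.

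Section 2 describes the model, and Section 3 states the known results that we use. Section 4 proves stability under one source of heterogeneity. Section 5 gives the main construction. Section 6 treats selfish route choice, and Section 7 treats perturbations and randomness. Section 8 concludes.

## 2 Dynamic Routing with Mixed Autonomy

A network $G=(N,L,W)$ is a finite directed graph with a set $W$ of O/D pairs. Pair $w$ has demand $r_w>0$, autonomy fraction $\alpha_w\in[0,1]$, and a simple path $p_w$ called its *nominal route*. Link $l$ has free-flow time $\tau_l>0$, regular capacity $m_l$, and autonomous capacity $M_l\ge m_l$. Its degree of capacity asymmetry is $\mu_l=m_l/M_l$. Its *load* is
$$\rho_l=\frac1{m_l}\sum_{w:\,l\in p_w}r_w .$$
The load is computed as if every vehicle were regular. Autonomy can only lower the actual utilization.

### 2.1 Queue Dynamics

A vehicle entering link $l$ joins a FIFO queue and then travels for time $\tau_l$. The queue discharges regular vehicles with headway $1/m_l$ and autonomous vehicles with headway $1/M_l$. This is the capacity model of [LCP17, MH19]. If the two classes enter at rates $f_l^r$ and $f_l^a$, set
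$$y_l=\frac{f^r_l}{m_l}+\frac{f^a_l}{M_l},\qquad q_l(t)=\sup_{s\le t}\int_s^t(y_l-1),\qquad \phi_l(t)=t+q_l(t). \tag{1}$$
Here $q_l(t)$ is the waiting time. A *busy period* is a maximal interval on which $q_l>0$. Almost everywhere, $\phi_l'=y_l$ in busy periods and $\phi_l'=1$ outside them.

For any group of vehicles, the cumulative entries $A$ and exits $B$ of the link satisfy
$$B(\phi_l(t)+\tau_l)=A(t). \tag{2}$$
The outflow rate never exceeds $M_l$. Since all $\tau_l$ are positive, the departure rates on the paths determine the evolution uniquely.

The *social delay* $J(t)$ is the number of vehicles in the network, which is the rate at which total travel time accrues. In a steady state, it equals demand times travel time, summed over O/D pairs, as in [MH19].

### 2.2 Disturbances and Dynamic Equilibrium

We always assume that $\rho_l<1$ for all $l$. Before time $0$, vehicles follow the nominal routes in free flow.

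A *disturbance* changes the departure rate of pair $w$ to $r_wn_w(t)$ and leaves $\alpha_w$ unchanged. Each $n_w$ is measurable, bounded above and away from zero, and equal to $1$ outside a bounded subinterval of $[0,\infty)$. In a *surge* on $W_0\subseteq W$, the pairs in $W_0$ have $n_w$ equal to a constant *height* for some *duration* starting at time $0$, and $n_w=1$ otherwise. The network *recovers* if $q_l(t)\to0$ for every link. In that case $J(t)$ tends to its free-flow value.

With *fixed routes*, all vehicles keep to the nominal routes. More generally, a *routing* divides the departures of each pair and vehicle class after time $0$ measurably among the pair's simple paths.

**Definition 1.** A routing is a *dynamic equilibrium* if, at almost every time, every path with a positive departure rate gives the earliest arrival among the paths of its O/D pair.

### 2.3 Two Related Models

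Section 7 uses two variants, both with fixed routes and no free-flow times. The *instantaneous model* is the fluid model above with $\tau_l=0$, started from arbitrary ordered queue contents. Its solutions need not be unique.

The *Markovian model* has individual vehicles. They depart according to independent Poisson processes with rates $(1-\alpha_w)r_w$ and $\alpha_wr_w$. Their headways are independent exponential variables with means $1/m_l$ and $1/M_l$.

## 3 Prior Work

We use two known results, both only in Section 7. The first is from [Kel79].

**Proposition 1.** If all vehicles are regular, the Markovian model is positive recurrent. The stationary mean number of vehicles on link $l$ is $\rho_l/(1-\rho_l)$.

The second is the fluid limit theorem for FIFO networks [Dai95, Bra96, Bra08].

**Proposition 2.** Consider a sequence of scales $s\to\infty$ and sample paths of the Markovian model with $O(s)$ initial vehicles. Suppose that the partial sums of each sequence of interarrival times and headways, scaled by $s$ in index and value, converge locally uniformly to their means. Then, along a subsequence, the cumulative flows and waiting times, scaled by $s$ in time and value, converge locally uniformly to a solution of the instantaneous model.

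## 4 Networks with One Source of Heterogeneity

Let $h(x)=x\log x-x+1\ge0$. The proof below combines the reduction to a single class in [MH19] with Bramson's entropy argument [Bra96], adapted to positive free-flow times.

**Theorem 1.** *Suppose that routes are fixed, that $\rho_l<1$ for all $l$, and that either all $\mu_l$ are equal or all $\alpha_w$ are equal. Then the network recovers from every disturbance, and at all times*
$$\sum_{l}m_l(1-\rho_l)\,q_l(t)\le\sum_w r_w\int_0^\infty h(n_w).$$

*Proof.* Let $r_wn_{wl}$ be the rate at which pair $w$ enters link $l$. Under FIFO its autonomy fraction remains $\alpha_w$. If all $\mu_l$ equal $\mu$, put $z_w=r_w(1-\alpha_w+\alpha_w\mu)$ and $c_l=m_l$. If all $\alpha_w$ equal $\alpha$, put $z_w=r_w$ and $c_l=m_l/(1-\alpha+\alpha\mu_l)$. In both cases
$$c_ly_l=\sum_w z_wn_{wl},\qquad z_w\le r_w,\qquad c_l\ge m_l,$$
where sums at a link run over the pairs that use it.

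Let $r_w\hat n_{wl}$ be the rate at which pair $w$ leaves the queue. Then $\hat n_{wl}(\phi_l)\phi_l'=n_{wl}$, so
$$\phi_l'\,h\big(\hat n_{wl}(\phi_l)\big)=h(n_{wl})-n_{wl}\log\phi_l'+q_l' .$$
Since $\phi_l'$ equals $y_l$ or $1$, we have $y_l\log\phi_l'=h(\phi_l')+q_l'$. Multiplying by $z_w$, summing and integrating gives
$$\sum_w z_w\int_0^{\phi_l(t)}h(\hat n_{wl})+c_l\int_0^th(\phi_l')+\Big(c_l-\sum_w z_w\Big)q_l(t)=\sum_w z_w\int_0^th(n_{wl}).$$
If $l'$ follows $l$ on $p_w$, then $\int_0^th(n_{wl'})\le\int_0^{\phi_l(t)}h(\hat n_{wl})$. Summing over links therefore yields
$$\sum_l c_l\int_0^th(\phi_l')+\sum_lm_l(1-\rho_l)q_l(t)\le\sum_wr_w\int_0^\infty h(n_w). \tag{3}$$
This proves the bound.

Travel times are thus bounded. It follows that the integral of $y_l$ over an interval of length $x$ is at most $\rho_lx+C$, for a constant $C$. So all busy periods have length at most some $U$, and
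$$q_l(t)\le\int_{t-U}^t|\phi_l'-1|.$$
The function $\phi_l'$ is bounded, so (3) shows that $\phi_l'-1$ is square integrable. Hence $q_l(t)\to0$. ∎

## 5 Networks with Two Sources of Heterogeneity

**Theorem 2.** *Let $0\le\alpha_1<\alpha_2\le1$, $0<\mu_1<\mu_2\le1$ and $0<\rho<1$. There is a network in which every autonomy fraction is $\alpha_1$ or $\alpha_2$, every degree of asymmetry is $\mu_1$ or $\mu_2$, and every load is at most $\rho$, with the following property. With fixed routes, a surge of a certain height on one O/D pair, of any positive duration, gives*
$$\liminf_{t\to\infty}J(t)/t>0 .$$

Together with Theorem 1, this gives a dichotomy.

**Corollary 1.** *Fix $\rho\in(0,1)$ and nonempty sets of permitted autonomy fractions and degrees of asymmetry. All fixed-route networks with these values and loads at most $\rho$ recover from all disturbances if and only if one of the two sets is a singleton.*

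The mechanism is as follows. When two dense groups of vehicles enter a link in succession, the first is spread out, and the second is delayed and compressed. With two kinds of links, a group of either type can do this to a *larger* group of the other type. This surplus lets a fixed collection of groups keep delaying one another for as long as we wish. Meanwhile each group collects the vehicles that depart behind it. Eventually one is large enough to recreate the initial queue at twice its size. Cycles that reproduce a state at a larger scale are the usual way to prove instability [KS90, Bra94a]. The work here is to build one from an arbitrarily small surplus.

### 5.1 Streams

Put $\omega_{ij}=1-\alpha_i(1-\mu_j)>0$. Then
$$\omega_{11}\omega_{22}-\omega_{12}\omega_{21}=(\alpha_2-\alpha_1)(\mu_2-\mu_1)>0,$$
and so
$$\theta:=\sqrt{\frac{\omega_{12}\omega_{21}}{\omega_{11}\omega_{22}}}<1 .$$
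Let $\gamma_1=1$ and $\gamma_2=\theta\omega_{11}/\omega_{21}$.

We build routes one new link at a time, and we ignore free-flow times until Section 5.4. A *stream of type $i$* is a finite set of O/D pairs with autonomy fraction $\alpha_i$, observed at the current ends of their routes. Its *size* $z$ is its total demand divided by $\gamma_i$. Its *rate* $n(t)$ is its total flow divided by its total demand. Let $F$ be the antiderivative of $n$ with $F(t)=t$ in the distant past. A *fresh* stream has $n\equiv1$.

A stream may be split in any proportions, by replacing each of its pairs with several pairs that have the same route so far. Streams of one type may be merged, which averages their functions $F$. Neither operation affects the links already built.

A link of *kind $j$* and *width $m$* has $\mu_l=\mu_j$ and $m_l=\gamma_j\omega_{jj}m$. The choice of $\gamma_2$ gives, for both kinds,
$$y=\frac1m\Big(\sum_{\text{type }j}z\,n+\theta\sum_{\text{other type}}z\,n\Big). \tag{4}$$
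The load of the link is at most $C_0\sum z/m$, where $C_0$ depends only on the $\alpha_i$ and $\mu_j$. During a busy period, the link divides the rate of each entering stream by $y$.

Suppose that $F$ lies strictly above its chord on $(a,b)$, that the chord has slope $K$, and that $n<K$ outside $(a,b)$. Send the stream alone through a link whose kind is its type and whose width is $zK$. By (1), the only busy period is $(a,b)$. The rate becomes $K$ on $(a,b)$, and $F$ is unchanged elsewhere. We call this *leveling on $(a,b)$*. The link has load at most $C_0/K$.

**Proposition 3.** *Let $t_0<t_1<t_2<t_3$ and $K=(t_3-t_1)/(t_3-t_2)$. Suppose that a fresh stream passes a link with $y>1$ on $(t_0,t_1)$, $y<1/K$ elsewhere, and $\phi(t_1)=t_2$. Then the link has a single busy period, which ends in $(t_2,t_3)$, and the stream can next be leveled on $(t_2,t_3)$. The result has rate at most $1$ before $t_2$ and rate $K$ on $(t_2,t_3)$. It satisfies $F(t_2)=t_1$, and $F(t)=t$ outside $(t_0,t_3)$.*

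*Proof.* While the queue lasts after $t_1$, we have $\phi(t)<t_2+(t-t_1)/K$. The right side equals $t$ at $t_3$, so the queue vanishes at some $e\in(t_2,t_3)$. The stream leaves at rate at most $1$ before $t_2$, above $K$ on $(t_2,e)$, and $1$ after $e$. It has $F(t_2)=t_1$ and $F(t_3)=t_3$, so leveling applies. ∎

### 5.2 Bursts

Choose an integer $d\ge2$ with
$$\lambda:=\frac{d-1}{d+1}>\theta .$$
Put $P=d(d+1)$ and $\Lambda=3/\theta$. Choose an integer $D\ge P$ with
$$\theta(D+P+d)<\lambda(D-d). \tag{5}$$

**Definition 2.** For integers $0<a<b$, a stream is an *$(a,b)$-burst* if:

1. $F(a)=1$, and $F(t)=t$ for $t\le0$ and for $t\ge b+2D$;
2. $n\le1$ before $a$, and $n$ is constant on $(a,b)$;
3. $n(b+x)\le\Lambda^{2D-x}$ for $0<x<2D$.

The window $(a,b)$ is *admissible* if $D\le b-a\le D+P$.

These conditions are preserved by splitting, and by merging bursts with the same type and window. They imply that $n=O(1)$ outside $(a,b)$ and that
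$$n=\frac{b+O(1)}{b-a}\quad\text{on }(a,b). \tag{6}$$
In this subsection, $O(\cdot)$ and $o(\cdot)$ refer to $a\to\infty$ with $\theta,d,D$ fixed. They are uniform over bursts with admissible windows.

**Proposition 4.** *There is an $a_0$ such that the following operations are possible on bursts with admissible windows and $a\ge a_0$, using links of load at most $\rho$.*

1. *Stretch. Leveling turns an $(a,b)$-burst into an $(a,b')$-burst, for any integer $b'$ with $b<b'\le a+6D$.*
2. *Push. Take an $(a,b)$-burst of size $\lambda z$, called the leader, and a $(b,c)$-burst of the other type and size $z$, called the follower. One shared link, followed by leveling each stream, turns them into an $(a,b+d+1)$-burst and a $(b+d,c+1)$-burst. The shared link has a single busy period $(a,e)$, with $b+d<e<c$.*

*Proof.* For a stretch, the chord slope is $(b+O(1))/(b'-a)$. By (6), for large $a$ the rate exceeds this slope on $(a,b)$ and is below it elsewhere. So leveling applies, and the conditions of Definition 2 are inherited.

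For a push, use a shared link whose kind is the type of the leader. Choose its width $m$ so that $\int_a^by=b+d-a$. By (4) and (6),
$$m=\frac{z(\lambda b+O(1))}{b+d-a}.$$
Hence $y=o(1)$ outside $(a,c)$, and
$$y=\frac{b+d-a}{b-a}+o(1)\ \text{ on }(a,b),\qquad y=\bar y+o(1)\ \text{ on }(b,c),\qquad \bar y:=\frac{\theta(b+d-a)}{\lambda(c-b)} .$$
Admissibility and (5) give
$$\frac\theta2\le\bar y<\frac{c-b-d}{c-b}. \tag{7}$$
For large $a$, the queue therefore starts at $a$ and grows until $b$, when the waiting time is exactly $d$. It then shrinks, and it vanishes at
$$e=b+\frac d{1-\bar y}+o(1)\in(b+d,c).$$

*The leader.* It leaves at rate $(1+o(1))\,b/(b+d-a)$ on $(a,b+d)$. On $(b,e)$ we have $y\ge1/\Lambda$, so its rate elsewhere is still $O(1)$. It can therefore be leveled on $(a,b+d+1)$, and conditions 1 and 2 hold.

For condition 3, consider a vehicle that enters the shared link at $b+x$, with $x>0$. It waits at most $d$, so it leaves at $(b+d+1)+x'$ with $x'\le x-1$. If $x<2D$, its new rate is at most $\Lambda^{2D-x+1}\le\Lambda^{2D-x'}$. If $x\ge2D$, it enters after $e$ and its rate stays $1$. Thus condition 3 holds.

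*The follower.* Since $\phi'\ge1$ before $b$ and $\phi(b)=b+d$, it leaves at rate at most $1$ before $b+d$, and $F(b+d)=1$. After $e$ it is unchanged. Its chord on $(b+d,c+1)$ has slope
$$K=\frac{b+O(1)}{c+1-b-d}.$$
We check that $F$ lies above this chord on each of three pieces.

- On $(b+d,e)$ the rate is $(1+o(1))\,b/(\bar y(c-b))$, which exceeds $K$ by (7).
- On $(c,c+1)$ the rate is $O(1)$, which is below $K$, and $F$ meets the chord at $c+1$.
- On $[e,c]$ the function $F$ is linear, and it is above the chord at both ends.

So leveling applies. The rate after $c+1$ is unchanged, and the result is a $(b+d,c+1)$-burst.

Each link used has width of order $b$ times the total size it carries. Its load is therefore $O(1/b)$. ∎

### 5.3 Sustaining the Bursts

Fix $a_0$ as in Proposition 4, large enough also that $C_0D/(a_0+D-1)\le\rho$. By *seeds* we mean an $(a,a+D)$-burst of size $d+2$ for each type and each integer $a$ with $a_0\le a<a_0+D+P$.

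The next proposition is the central step. The seeds do not depend on $k$, whereas by (6) the resulting burst holds a number of vehicles proportional to $k$.

**Proposition 5.** *For every integer $k\ge a_0+D+2P$, finitely many splits, merges, stretches and pushes produce from the seeds a $(k,k+D)$-burst of type 1 and size 1. All links used are idle outside $(0,k+2D)$.*

*Proof.* A *label* is a type together with an admissible window $(a,b)$ such that $a_0\le a\le k$. The *stock* is the vector of total sizes available under each label. Only these labels will occur, which gives the last assertion.

*Step 1: a positive stock of every label.* Set aside $d+1$ units of each seed. Work with the rest, never using more than half of what is available under a label, and proceed by induction on $a$.

For $a\ge a_0+D+P$, an $(a,a+D)$-burst is obtained by pushing an $(a-d,a+D-1)$-burst with an $(a-d-D,a-d)$-burst of the other type. For smaller $a$, it is a seed. Longer windows with the same $a$ are obtained by stretching. Let $v>0$ be the resulting stock, including the units set aside.

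*Step 2: a plan that ignores the order of operations.* For each type and each integer $x$ with $a_0+D\le x\le k-P$, assign the following itinerary to one unit of size. It first makes $d-1$ moves as a leader, from the windows
$$\big(x,\;x+D+j(d+1)\big),\qquad j=0,\dots,d-2.$$
It then makes $d+1$ moves as a follower, from the windows
$$\big(x+jd,\;x+D+d^2-1+j\big),\qquad j=0,\dots,d.$$
Each move produces the next window, and all windows are admissible. The itinerary leads from $(x,x+D)$ to $(x+P,x+P+D)$.

We must match followers with leaders. Every follower move has a left endpoint $b$ with $a_0+D\le b<k$. For given $b$ and type, there are at most $d+1$ such moves. They need at most $\lambda(d+1)=d-1$ units of leaders of the other type with right endpoint $b$.

- If $b\ge a_0+2D+P$, the itineraries with $x=b-D-j(d+1)$, for $0\le j\le d-2$, supply exactly $d-1$ units. These values of $x$ are in range, the upper bound holding because $D\ge P$.
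- If $b<a_0+2D+P$, we take the leaders from the seed with window $(b-D,b)$.

Any leader move, or part of one, that is left unmatched is carried out by a stretch.

Let $\Delta$ be the net change of stock under this finite list of operations. The itineraries telescope. So $\Delta\ge-d$ on seed labels, $\Delta\ge0$ on all other labels, and $\Delta\ge1$ on the target label. In particular $v+\Delta>0$.

*Step 3: carrying out the plan.* We use a standard argument for continuous Petri nets; see [FH15]. Scale the whole list by $1/R$ and execute it $R$ times. Before each installment, the stock lies on the segment from $v$ to $v+\Delta$, so its coordinates are bounded below independently of $R$. For a large integer $R$, it covers all inputs of the installment at once. The final stock is $v+\Delta$. ∎

### 5.4 Closing the Loop

We now assemble the network. Call the links built by the following steps *bottlenecks*. The constants $H$ and $k$ are chosen large, in that order. Times refer to one round, which starts at $-H$.

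**The gate.** The gate is a link of kind 1 that carries three streams of type 1:

- a fresh *local* O/D pair of size 1;
- a fresh *trigger* stream of size $z_0=2(D+P)$;
- a *returning* stream of size 1, defined below.

Only the trigger continues beyond the gate. Suppose that an interval with $y>1$ ends at time $-H$ and leaves waiting time $H$, and that $y<1/(H+1)$ afterwards. By Proposition 3, leveling gives the trigger rate $H+1$ on $(0,1)$ and rate at most $1$ elsewhere.

**Seeding.** Split the trigger into $z_0$ units, one per seed. For the seed with window $(a,a+D)$, send one unit through a link of kind 1 together with a fresh stream of size $d+2$ and the required type. Choose the width so that $y=a$ on $(0,1)$. Then $\phi(1)=a$, and elsewhere $y\le(d+3)a/(H+1)$.

For large $H$, Proposition 3 with $(t_0,t_1,t_2,t_3)=(0,1,a,a+D)$ turns the fresh stream into the required seed. The trigger's leveling link and these links then have load at most $\rho$. The trigger's routes end here.

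**Return.** Apply Proposition 5, and stretch the resulting burst to $(k,k+6D)$ on a last link $l^*$. This is the returning stream. Its rate is
$$K^*=\frac{k+6D-1}{6D}$$
on $(k,k+6D)$, at most $1$ before, and exactly $1$ after. It proceeds to the gate, and all other streams end.

Give the gate the width
$$m_0=\frac{K^*+z_0+1}{1+H/(3D)}.$$
Then $y=1+H/(3D)$ at the gate during $(k,k+6D)$, so its waiting time rises from $0$ to $2H$. At the other times of the round, $y\le(z_0+2)/m_0$. For large $k$ this is below $1/(H+1)$, and the load of the gate is at most $\rho$.

A round of length $T=H+k+6D$ thus doubles the waiting time at the gate and ends with all other queues empty.

**The graph.** Number the bottlenecks $0,\dots,\sigma-1$ in order of construction, so that the gate is first and $l^*$ is last. Give each its own two end nodes and free-flow time $1/2$.

Whenever a route passes from bottleneck $i$ to bottleneck $j>i$, join them by a *connector* with free-flow time $j-i-1/2$. Join $l^*$ to the gate by a connector with free-flow time $1/2$. Each O/D pair starts at the tail of its first bottleneck. It ends at a private destination, reached by a connector with free-flow time $1/2$.

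Connectors have kind 1. Their regular capacity is chosen greater than twice the autonomous capacity of every bottleneck, and large enough that their load is at most $\rho$. They never develop a queue. Every route is a simple path.

If time at bottleneck $j$ is read as $t-j$, all free-flow times disappear, except for a lag $\sigma$ between $l^*$ and the gate.

**Proposition 6.** *Apply a surge of height $K^*$ and any positive duration to the local pair. There are a time $t_*$ and constants $\kappa,C>0$ such that:*

1. *all waiting times are at most $C$ up to time $t_*$;*
2. *at each time $t\ge t_*$, every directed cycle contains a link with $\tau_l+q_l(t)\ge\kappa(t-t_*+1)$.*

*For durations at most $1$, the constants $\kappa$ and $C$ can be chosen independently of the duration.*

*Proof.* Write the duration as $3Ds_0$. During the surge the gate has $y=1+H/(3D)$, so at its end $u_0$ the waiting time is $Hs_0$.

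The link equations are invariant under translation of time, and under a common scaling of times and vehicle counts. The round described above therefore repeats with scales and starting times
$$s_i=2^is_0,\qquad u_{i+1}=u_i+Ts_i+\sigma .$$
Successive rounds do not interfere. Each ends with all queues but the gate empty. Moreover, outside their plateaus, we used only that the trigger and the returning stream have rate at most $1$.

Consider a round at scale 1. Every directed cycle runs from the gate through the trigger's leveling link and a seeding link to $l^*$, and then back to the gate. Consecutive bottlenecks along it have overlapping busy periods. This follows from Propositions 3 and 4, since an $(a,b)$-burst has always just left a link with busy period $(a,b)$.

The busy periods along the cycle therefore cover $[-H,k+6D]$, with the gate covering both endpoints. By compactness there is $\kappa_0>0$ such that
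$$\text{at each time of the round, every cycle has a link with waiting time at least }\kappa_0 . \tag{8}$$
The lag affects only the last part of the gate's draining, after time $0$. The gate's waiting time at $0$ is a positive constant and falls at rate at most $1$. Hence $\kappa_0$ can be chosen independently of the lag.

The clocks differ from real time by at most $\sigma$, and waiting times fall at rate at most $1$. So for real times $t\in[u_i+\sigma,u_{i+1}+\sigma]$, every cycle has a link with
$$q_l(t)\ge\kappa_0s_i-2\sigma .$$
Since $\tau_l\ge1/2$, the sum $\tau_l+q_l(t)$ for this link is at least a fixed positive multiple of $s_i$.

Let $i_0$ be the first index with $s_{i_0}>1/2$, and put $t_*=u_{i_0}+\sigma$. For $i\ge i_0$ and $t$ in the interval above, $t-t_*+1$ is at most a fixed multiple of $s_i$. This proves part 2. Up to $t_*$, waiting times are at most a fixed multiple of $s_{i_0}$, and $s_{i_0}\le1$ when the duration is at most $1$. This proves part 1. ∎

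*Proof of Theorem 2.* The queue of link $l$ holds at least $m_lq_l(t)$ vehicles, and the network contains a cycle. Apply Proposition 6. ∎

## 6 Selfish Route Choice

Drivers who face growing delays will consider other routes, and by deviating together they might remove the queues. We now modify the network so that this cannot happen at equilibrium.

**Theorem 3.** *For $\alpha_1,\alpha_2,\mu_1,\mu_2,\rho$ as in Theorem 2, there are a network with these values and loads at most $\rho$, a set $W_0$ of O/D pairs, and a surge height such that the following hold for every surge on $W_0$ of duration in $(0,1]$.*

1. *There is exactly one dynamic equilibrium, up to null sets, and it has $\liminf J(t)/t>0$.*
2. *If all vehicles are made regular, there is again exactly one dynamic equilibrium, and the network recovers.*

*In particular, the ratio of social delay with autonomy to social delay without it tends to infinity.*

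*Proof.* Let $G=(N,L,W)$ be the network of Section 5. We take a covering graph in which every alternative route is very long.

*The cover.* Fix a large integer $g$. Number the links $0,\dots,|L|-1$, and put $Q=|L|^g+1$. The cover has node set $N\times\mathbb Z_Q\times\mathbb Z_{g+1}$. A link $l=(u,v)$ has copies
$$(u,x,i)\longrightarrow(v,\;|L|x+l,\;i+1)$$
with the same parameters as $l$. This map is a bijection in $(x,i)$.

Lift each nominal route from every copy of its origin, keeping its demand and autonomy fraction. Let $W_0$ consist of the lifts of the local pair. Each copy of $l$ carries exactly one lift of each route through $l$. With fixed routes, it therefore behaves exactly as $l$ does.

Suppose that two paths have the same endpoints and at most $g$ links each. The last coordinate shows that they have the same length. Uniqueness of base-$|L|$ expansions then shows that they coincide. So, for large $g$, every path of an O/D pair other than its nominal route has more than $g$ links. Its free-flow time exceeds $g/2$.

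The constants below depend on $G$, but not on $g$ or on the duration. Under any routing, the inflow of a link is bounded by the capacities of the links entering its tail plus the departures there. So waiting times grow at a bounded rate. Consequently, whatever other vehicles do,
$$\text{a nominal route started at time }t\text{ takes time at most }C\big(1+\max_lq_l(t)\big). \tag{9}$$

*Bounded waiting times.* If all vehicles are regular, Theorem 1 applied to $G$ bounds the fixed-route waiting times by a constant. For large $g$, (9) shows that the nominal routes are strictly fastest, so they form an equilibrium.

Suppose that some equilibrium follows the nominal routes up to time $t$. By (9) and the bounded growth of waiting times, they remain strictly fastest for departures up to $t+1$. By induction it follows them forever. This proves part 2.

With autonomy, the same argument and Proposition 6 show that the nominal routes are strictly fastest up to $t_*$, and that every equilibrium follows them until then. Translate time so that $t_*=1$. For every routing that is nominal up to time $1$, waiting times are at most $Ct$ for $t\ge1$. By (9), a nominal route started at $t\ge1$ is completed by time $C_1t$. We take $C_1>1$ to be a power of $1+\kappa$.

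*The fixed-route flow is an equilibrium.* Cut an alternative path into pieces of $|N|$ links. Each piece projects to a walk in $G$ that contains a cycle. By Proposition 6 and FIFO, a vehicle that starts a piece at time $t'\ge1$ cannot finish it before $(1+\kappa)t'$. An alternative path started at $t\ge1$ thus ends no earlier than
$$(1+\kappa)^{\lfloor g/|N|\rfloor}\,t,$$
which exceeds $C_1t$ for large $g$.

*Uniqueness.* Consider any equilibrium, and mark quantities of the fixed-route flow with bars. Let $V(t)$ be the number of vehicles that have departed on other than nominal routes by time $t$.

On each link, group the vehicles that follow nominal routes by O/D pair and vehicle class. Put all deviating vehicles in one further group, for which $\bar A=\bar B=0$. Define
$$E_l(t)=\sum_{\text{groups}}\sup_{s\le t}|A(s)-\bar A(s)|,\qquad O_l(t)=\sum_{\text{groups}}\sup_{s\le t}|B(s)-\bar B(s)|,\qquad E=\sum_lE_l .$$
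Then $E(1)=0$.

By (1), $|q_l(s)-\bar q_l(s)|\le2E_l(t)/m_l$ for $s\le t$. By (2) and the bound $M_l$ on outflow rates, each group satisfies
$$\big|(B-\bar B)\big(\bar\phi_l(s)+\tau_l\big)\big|\le M_l\,|q_l(s)-\bar q_l(s)|+|A(s)-\bar A(s)| .$$
The number of groups on a link is bounded, so
$$O_l\big(\bar\phi_l(t)+\tau_l\big)\le C\,E_l(t). \tag{10}$$

Fix $t\ge1$ and put $t'=(1+\kappa)t$. Call a link *slow* if $\bar\phi_l(t)+\tau_l\ge t'$. This property depends only on the underlying link of $G$. By (10), slow links satisfy $O_l(t')\le CE_l(t)$, and all links satisfy $O_l(t')\le CE_l(t')$.

By flow conservation, $E_l(t')$ is at most the sum of $O_{l'}(t')$ over the links $l'$ entering the tail of $l$, plus twice the number of deviating departures from that node. Sum these inequalities over the copies of each link of $G$. By Proposition 6, the links of $G$ that are not slow form an acyclic graph. Substituting in topological order gives
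$$E(t')\le C\big(E(t)+V(t')\big).$$
Iterating a bounded number of times, we obtain
$$E(C_1t)\le C_2\big(E(t)+V(C_1t)\big). \tag{11}$$

At equilibrium, a deviating vehicle arrives no later than it would on its nominal route. One that departs by time $t$ has therefore entered more than $g$ links by time $C_1t$. Each entry is counted in $E$, so
$$g\,V(t)\le E(C_1t). \tag{12}$$

Put $e_j=E(C_1^j)$. Then $e_0=0$, and (11) and (12) give
$$e_j\le C_2\,e_{j-1}+\frac{C_2}{g}\,e_{j+1}\qquad(j\ge1).$$
Let $R=\max(C_1,4C_2)$ and $X=\sup_jR^{-j}e_j$. The supremum is finite because $E$ grows at most linearly. The recursion yields
$$X\le\Big(\frac14+\frac{C_2R}g\Big)X .$$
For $g>2C_2R$, this forces $X=0$. By (12), $V\equiv0$. The fixed-route flow is thus the only equilibrium, and Theorem 2 gives part 1. ∎

## 7 Perturbed Parameters and Random Traffic

The construction in Section 5 uses exact timing. We now show that the instability does not depend on it, because the long busy period of $l^*$ erases small errors once per round.

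**Theorem 4.** *Fix the graph and routes of Section 5. For all parameter vectors $(r,\alpha,m,M)$ sufficiently close to the one constructed there, the following hold.*

1. *With fixed routes and any positive free-flow times, every sufficiently long surge of height $K^*$ on the local pair gives $\liminf J(t)/t>0$.*
2. *In the Markovian model started from the empty network, $J(t)\to\infty$ almost surely.*

*Proof.* A *group* is an O/D pair together with a vehicle class. Call a state *$\varepsilon$-charged at scale $s$* if:

- the gate has waiting time $Hs$;
- every other waiting time is at most $\varepsilon s$;
- for each trigger group, with demand $r$, at most $rx+\varepsilon s$ of its vehicles now queued at the gate leave in any interval of length $x$.

In the Markovian model, these quantities are computed from mean headways.

*Step 1: the unperturbed instantaneous model.* Start at time $-H$ from any $0$-charged state at scale 1. The trigger groups already in the gate leave at no more than their demand rates, so they create no queue. Section 5.4, with zero lag, therefore gives a solution. Its waiting times do not depend on which such state was chosen.

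This solution is unique. Suppose that another agrees with it up to time $t$. The outflows of the links with $q_l(t)>0$ then agree for a while longer. By (8) the remaining links form an acyclic graph, so all flows agree for a while longer. By continuity, the solutions agree for all time.

*Step 2: errors are erased.* Take parameters within $\varepsilon$ of the original ones, and any solution of the instantaneous model that starts at time $-H$ from an $\varepsilon$-charged state at scale 1. Cumulative flows and waiting times are uniformly Lipschitz, and the model's equations pass to locally uniform limits. By Step 1 and the Arzelà–Ascoli theorem, the waiting times on $[-H,k+6D+1]$ are within $o(1)$ of the unperturbed ones as $\varepsilon\to0$, uniformly over all choices. Connectors are empty after an initial time $o(1)$, since their capacities exceed their largest possible inflows.

Fix a small $\delta>0$ such that, in the unperturbed solution, a vehicle entering the gate at $k+\delta$ leaves before $k+3D$. Let $u$ be the first time after $k+\delta$ at which $l^*$ is empty, or $k+6D+1$ if that is earlier. Then $u\ge k+6D-o(1)$.

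While $l^*$ is busy, the gate has
$$y\ge\min\big(m_{l^*}/m_{\rm gate},\;M_{l^*}/M_{\rm gate}\big).$$
At the original parameters both ratios equal $K^*/m_0$. This exceeds $1$, since $k$ was chosen large and $K^*/m_0\to1+H/(3D)$. For small $\varepsilon$, the gate thus has $y>1$ on $(k+\delta,u)$. From time $k+3D$ until time $\phi_{\rm gate}(u)$, every trigger group therefore leaves the gate at no more than its demand rate.

Now take the other bottlenecks in order. Once all groups enter a link at no more than their demand rates, its waiting time falls at rate at least $1-\rho-o(1)$. Once it is empty, it passes these rates on unchanged. The bottlenecks between the gate and $l^*$ have waiting times $o(1)$ at time $k+3D$. They are therefore exactly empty from $k+3D+o(1)$ until $u$.

The same drainage bound then applies to $l^*$, whose waiting time at $k+6D$ is $o(1)$. Hence $u=k+6D+o(1)$. The state at time $u$ is exactly $0$-charged, at scale $2+o(1)$.

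Fix $\varepsilon$ so small that this scale always exceeds $7/4$ and, by (8), that some waiting time is always at least $\kappa_0/2$ until $u$. Fix parameters within $\varepsilon$ of the original ones.

*Step 3: large scales.* Consider either system in the theorem, in an $\varepsilon$-charged state at scale $s$. We claim that there is $\zeta>0$ with the following property for $s\ge1/\zeta$. Within time $(T+1)s$, the system reaches an $\varepsilon$-charged state at scale at least $3s/2$, and until then some waiting time is at least $\kappa_0s/3$. In the Markovian model, the claim is made on the event that the first $s/\zeta$ partial sums of each sequence of interarrival times and headways are within $\zeta s$ of their means.

If the claim failed, there would be counterexamples with $\zeta\to0$ and $s\to\infty$. After scaling by $s$, a subsequence converges to a solution of the instantaneous model. For the Markovian model this is Proposition 2, and mean and actual headways give the same limit. For the deterministic model it follows from the Lipschitz bounds, since the scaled free-flow times and numbers of vehicles in transit tend to zero.

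The limit starts from an $\varepsilon$-charged state at scale 1. By Step 2, it reaches a $0$-charged state at scale above $7/4$, with some waiting time at least $\kappa_0/2$ throughout. Late members of the subsequence then satisfy the claim, which is a contradiction.

*Step 4: iteration.* In part 1, the gate has $y>1$ during the surge. A long surge therefore leaves a $0$-charged state at large scale. We apply Step 3 repeatedly. The scales grow at least geometrically, so the elapsed time is at most a constant times the current scale. This gives linear growth.

In part 2, Kolmogorov's inequality shows that the event in Step 3 fails with probability $O(1/s)$. These probabilities are summable along the growing scales. By the strong Markov property, a chain started from an $\varepsilon$-charged state at large scale has positive probability of never emptying.

Such a state can be reached from the empty network, by queueing many local vehicles at the gate. The empty state can in turn be reached from every state. The chain started empty is therefore irreducible and transient. Only finitely many states have a given number of vehicles, so $J(t)\to\infty$ almost surely. ∎

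**Example 1.** Take $\alpha_1=0$, $\alpha_2=0.01$, $\mu_1=0.99$, $\mu_2=1$ and $\rho=0.01$. With only regular vehicles, Proposition 1 shows that each link of the Markovian network holds at most $1/99$ vehicles on average. Now make one percent of the vehicles on some O/D pairs autonomous. Their mean headways shrink by one percent on some links and are unchanged on the others. By Theorem 4, the number of vehicles in the network tends to infinity almost surely.

## 8 Conclusion and Future Work

We studied whether a point-queue network that operates below capacity remains stable when some of its vehicles become autonomous. With fixed routes, stability is guaranteed if either the capacity gain or the adoption rate is uniform. If both may vary, no bound on the variation and no margin of spare capacity gives a guarantee for all networks. Delay can then diverge even in the unique dynamic equilibrium, so the static bounds on the price of vehicle autonomy have no counterpart in this model.

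For fixed routes, Theorem 1 also gives a remedy. A manager can require autonomous vehicles to use the headway ratio $\max_l\mu_l$ on every link. This gives up some capacity and restores stability for every pattern of adoption.

We made no attempt to keep our networks small, and we do not claim that real road networks behave like them. It remains to find how much heterogeneity planar networks with short routes can tolerate. We have also not shown that the uniqueness in Theorem 3 survives the perturbations of Section 7, or considered finite storage and signal control.
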